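\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{statement}{Corrected Statement}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{question}{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathcal H}
\newcommand{\MTW}{\mathfrak S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\title{On the Locality of $c$-concavity for the Quadratic Cost on a Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

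\begin{document}
\maketitle

\begin{abstract}
On a compact Riemannian $n$-manifold, a function that is $c$-concave for the quadratic cost satisfies a Hessian inequality almost everywhere. We show that the converse, for nonsmooth functions, is governed by the number $m$ of negative directions of the Ma--Trudinger--Wang tensor. For semiconcave functions with gradient bounded by the injectivity radius, the inequality is sufficient when the set of nondifferentiability is $\Hs^{n-m}$-negligible. If $m\ge1$, it is not sufficient when that set merely has finite $\Hs^{n-m}$-measure. With no bound on the gradient, $c$-concavity is a local property exactly when the weak Ma--Trudinger--Wang condition holds. When it fails, there are maps between smooth positive densities that are locally optimal and not optimal.
\end{abstract}

\section{Introduction}
By Brenier's theorem \cite{Br}, optimal maps for the cost $\frac12|x-y|^2$ on $\R^n$ are gradients of convex functions. Convexity is a differential inequality, so the optimality of a gradient map can be checked one point at a time. On a compact Riemannian manifold $(M,g)$ with cost $c=\frac12d^2$, McCann's theorem \cite{Mc} describes the optimal maps as $\exp(-\nabla f)$, where $f$ is $c$-concave, that is, an infimum of functions $c(\cdot,y)-a$. This definition is global, and one would like to replace it with a differential inequality.

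Glaudo \cite{Gl} raised this problem and showed that the na\"ive guess $\nabla^2f\le g$ fails on the sphere. Making \cite[Theorem 13.5]{Vi} quantitative, he also proved the following sufficient condition.

\begin{theorem*}[Glaudo]
Let $M$ be compact with sectional curvature at most $K\ge0$. There is $C_*>0$ such that $f\in C^2(M)$ is $c$-concave whenever, for some $\eps>0$,
\[
\|\nabla f\|_\infty\le\min\Big(\frac{\eps}{3K\diam(M)},C_*\Big)\qquad\text{and}\qquad\nabla^2f\le(1-\eps)g .
\]
\end{theorem*}

There is a natural candidate for an exact criterion. Let $I_x\subset T_xM$ be the open injectivity domain, and for $v\in I_x$ let $A(v)$ be the Hessian at $x$ of $c(\cdot,\exp_xv)$. Every $c$-concave function is semiconcave, and by \cite[Proposition 4.1]{CMS} it satisfies
\begin{equation}\tag{H}\label{H}
-\nabla f(x)\in I_x\quad\text{and}\quad\nabla^2f(x)\le A(-\nabla f(x))\qquad\text{for a.e. }x\in M .
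\end{equation}

\begin{statement}
A semiconcave function is $c$-concave if and only if it satisfies \eqref{H}.
\end{statement}

For smooth functions this follows from a covering argument (see \cite{De,KSW}). However, the potentials of optimal transport need not be $C^1$, even for smooth densities \cite{Lo}. The local-to-global results that we know for nonsmooth functions \cite{TW,FKM,GK} assume the condition of Ma, Trudinger and Wang \cite{MTW}, and so do the differential criteria of \cite[Theorem 12.46]{Vi} and \cite{GMT}. This condition concerns the tensor
\[
\MTW_v(\xi,\eta)=-\frac32\,\frac{d^2}{ds^2}\Big|_{s=0}A(v+s\eta)(\xi,\xi),\qquad v\in I_x,\quad \xi,\eta\in T_xM .
\]
The \emph{weak MTW condition} asks that $\MTW_v(\xi,\eta)\ge0$ whenever $\xi\perp\eta$. It is very restrictive: for instance, it forces nonnegative sectional curvature \cite{Lo}.

On a general manifold, what matters is the number of directions in which this condition fails. Define the \emph{index} $\ind(v)$ as the largest dimension of a subspace $E\subset T_xM$ for which there is a unit vector $\xi\perp E$ with $\MTW_v(\xi,\cdot)$ negative definite on $E$. For $0<L\le\infty$ put
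\[
m_L=\max\{\ind(v):\ x\in M,\ v\in I_x,\ |v|<L\}\in\{0,\dots,n-1\}.
\]
The weak MTW condition is then $m_\infty=0$.

We write $\Sigma_f$ for the set where $f$ is not differentiable. We call $f$ \emph{locally $c$-concave} if near each point it coincides with some $c$-concave function. Such a function is semiconcave and satisfies \eqref{H}, as well as every other local condition that is necessary for $c$-concavity. Throughout, $M$ is smooth, compact, connected, without boundary and of dimension $n\ge2$.

\begin{theorem}[Main Theorem]\label{main}
Let $0<L\le\inj(M)$ and $m=m_L$.
\begin{enumerate}
\item[(a)] Let $f$ be semiconcave, with $\|\nabla f\|_\infty\le L$ and $\Hs^{n-m}(\Sigma_f)=0$. Then $f$ is $c$-concave if and only if it satisfies \eqref{H}.
\item[(b)] If $m\ge1$, there is a locally $c$-concave function $f$ with $\|\nabla f\|_\infty<L$ that is smooth outside a compact subset of an $(n-m)$-dimensional submanifold and is not $c$-concave.
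\end{enumerate}
\end{theorem}

So the index is the exact codimension at which singularities can obstruct $c$-concavity without being detected by any local test. For $m=0$ the assumption on $\Sigma_f$ always holds, by Rademacher's theorem. At both ends of the range of $m$ we can also remove the bound on the gradient.

\begin{theorem}[Arbitrary Gradients]\label{large}
\leavevmode
\begin{enumerate}
\item[(a)] On every $M$, a semiconcave function with $\Hs^1(\Sigma_f)=0$ is $c$-concave if and only if it satisfies \eqref{H}.
\item[(b)] The following are equivalent:
\begin{enumerate}
\item[(i)] $M$ satisfies the weak MTW condition;
\item[(ii)] the Corrected Statement holds on $M$;
\item[(iii)] every locally $c$-concave function on $M$ is $c$-concave.
\end{enumerate}
\end{enumerate}
\end{theorem}

The implication (i)$\Rightarrow$(ii), and with it part (a) of Corollary~\ref{opt} below, uses the convexity of injectivity domains under the weak MTW condition. This was conjectured by Villani and proved in the recent preprint \cite{OA}, after the nonfocal case \cite{FGR}. Given that convexity, the implication is close to the results of \cite{TW,FKM,GK}. None of our other results depends on \cite{OA}.

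The idea behind the Main Theorem is the following. Along a ridge of codimension $k$, the superdifferential of $f$ is a $k$-dimensional convex set, and \eqref{H} sees only its boundary. If $k>m$, a minimum principle carries the inequality to the interior, and a degree argument then makes it global. If $k=m$, the inequality can fail in the interior. The ridge can then hide a mountain pass between two local minima of $c(\cdot,y)-f$.

As consequences, we find the exact Sobolev class in which \eqref{H} characterizes $c$-concavity, and we decide when local optimality of a transport map implies optimality.

\section{Notations}
In the proofs we work with $u=-f$. We call $u$ (locally) $c$-convex if $-u$ is (locally) $c$-concave. Condition \eqref{H} becomes
\begin{equation}\tag{H$'$}\label{Hu}
\nabla u\in I\quad\text{and}\quad\nabla^2u+A(\nabla u)\ge0\qquad\text{almost everywhere.}
\end{equation}
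We use the following notation and standard facts.
\begin{itemize}
\item The set $I=\bigcup_xI_x$ is open in $TM$. Its closure $\bar I$ consists of the vectors $v$ for which $t\mapsto\exp(tv)$ is minimizing on $[0,1]$, and $t\bar I\subset I$ for $0\le t<1$. If $v\in I_x$, then $c$ is smooth near $(x,\exp_xv)$, and $\nabla_xc=-v$ at that point.

\item If $0<s<t$ and $tv\in I$, then
\begin{equation}\label{mono}
A(sv)/s>A(tv)/t .
\end{equation}
Indeed, $A(tv)(\xi,\xi)/t$ is the minimum of the index form on $[0,t]$ among fields with end values $\xi$ and $0$. It is attained only by a Jacobi field. For $\xi\neq0$, the minimizer on $[0,s]$ extended by zero is not a Jacobi field.

\item A continuous $u$ is $c$-convex if and only if each $x$ minimizes $u+c(\cdot,y)$ for some $y$. This property is preserved by uniform limits. If $u$ is differentiable at a local minimum point $x$ of $u+c(\cdot,y)$, then so is $c(\cdot,y)$, and (see \cite{Mc})
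\begin{equation}\label{first}
\nabla u(x)=-\nabla_xc(x,y)\in\bar I,\qquad y=\exp_x\nabla u(x).
\end{equation}

\item If $\varphi\in C^{1,1}$ and $\nabla\varphi\in I$, then, wherever $\nabla\varphi$ is differentiable, the map $T=\exp\nabla\varphi$ has differential
\begin{equation}\label{jac}
dT_x=d(\exp_x)_{\nabla\varphi}\circ\big(A(\nabla\varphi)+\nabla^2\varphi\big).
\end{equation}
This follows by differentiating $\nabla_xc(x,T(x))=-\nabla\varphi(x)$.

\item A function is \emph{semiconvex} if, in charts, it is locally the sum of a convex function and a smooth one. Its subdifferential $\partial u$ has compact graph in $TM$, and $\partial u(x)$ is the convex hull of the limits at $x$ of gradients of $u$. The distributional Hessian is a measure. Its singular part is nonnegative, and its density is the almost everywhere defined $\nabla^2u$. See \cite{CS,EG}.

\item A \emph{face} of a compact convex set $P$ is a convex subset $F$ that contains every segment of $P$ having an interior point in $F$. Each $p\in P$ lies in the relative interior of exactly one face, which we call the face of $p$. Points on the relative boundary of a face have faces of smaller dimension \cite[Section 18]{Ro}.

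\item For $u$ semiconvex, $p\in\partial u(x)$ and a unit vector $\xi\in T_xM$, the second subderivative (as in \cite{RW}) is
\[
Q(p,\xi)=\liminf_{r\downarrow0,\ \xi'\to\xi}\ \frac2{r^2}\Big(u(\exp_xr\xi')-u(x)-r\langle p,\xi'\rangle\Big).
\]
It is bounded below and may equal $+\infty$. We call $p$ \emph{stable} if $p\in I$ and $Q(p,\xi)+A(p)(\xi,\xi)\ge0$ for every unit $\xi$. For a stable $p$ and $y=\exp_xp$, compactness of the unit sphere gives
\begin{equation}\label{stable}
u(x')+c(x',y)\ge u(x)+c(x,y)-o\big(d(x,x')^2\big)\qquad\text{as }x'\to x .
\end{equation}
\end{itemize}
Derivatives in a chart are denoted by $D$.

\section{Main Theorem}
We first deduce the two theorems from the results of Sections~\ref{tech} and~\ref{counter}.

\begin{proof}[Proof of the Main Theorem]
The necessity of \eqref{H} was recalled in the introduction. Every vector of length at most $\inj(M)$ belongs to $\bar I$, so sufficiency in (a) follows from Proposition~\ref{techmain}.

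For (b), choose $v_0$ of index $m$ with $|v_0|<L$. Negative definiteness is an open condition, so we may assume $v_0\ne0$. Apply Proposition~\ref{gadget}, with $\eps$ small, to the function given by Lemma~\ref{background}, and set $f=-u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{large}]
Let $u$ be semiconvex and satisfy \eqref{Hu}. Since $\partial u$ has closed graph, every gradient of $u$ lies in $\bar I$, and hence so does every limit of gradients.

(a) A point of the topological boundary of $\partial u(x)$ has a face of dimension at most $n-1$. By Lemma~\ref{low} with $m=n-1$, it belongs to $\bar I$. Every nonzero subgradient lies on a segment joining $0$ to such a point, so $\partial u\subset\bar I$. As $m_\infty\le n-1$, Proposition~\ref{techmain} applies with $L=\infty$.

(b) The theorem of \cite{OA} states that, on a manifold as ours, the weak MTW condition implies that every $I_x$ is convex. Thus (i) gives $\partial u\subset\bar I$, and Proposition~\ref{techmain} with $L=\infty$ gives (ii). The implication (ii)$\Rightarrow$(iii) is immediate.

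Suppose that (i) fails. Take $v_0\in I_{x_0}$ of positive index and put $u_0=c(\cdot,x_0)-c(\cdot,\exp_{x_0}v_0)$. At $x_0$ we have $\nabla u_0=v_0$ and $\nabla^2u_0+A(v_0)=g$. By Lemma~\ref{local}, $u_0$ coincides near $x_0$ with a $c$-convex function. Modifying that function near $x_0$ by Proposition~\ref{gadget} shows that (iii) fails.
\end{proof}

\begin{remark}
On orthonormal pairs, $\MTW_0$ is the sectional curvature \cite{Lo}. If the sectional curvature is negative at one point, then $m_L=n-1$ for every $L$. So Theorem~\ref{large}(a) is optimal on such a manifold, and the counterexamples can have arbitrarily small gradient.

In the other direction, suppose that $\sum_{i=1}^k\sec(\xi,e_i)>0$ for all orthonormal $\xi,e_1,\dots,e_k$. Then $m_L\le k-1$ for small $L$, by compactness. Intermediate values of the index do occur: on the product of a hyperbolic $\ell$-manifold with a flat torus, $\MTW$ depends only on the hyperbolic components, so $\ell-1\le m_L\le\ell$.
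\end{remark}

\begin{remark}
Proposition~\ref{techmain} proves more than $c$-concavity: \emph{every} supergradient $p$ of $f$ at $x$ yields a global support, with target $\exp_x(-p)$. For $c$-concave functions under the weak MTW condition, this is the global support property of \cite{Lo,OA}. It thus persists on every manifold, for the functions allowed in that proposition.
\end{remark}

For arbitrary gradients and $0<m_\infty<n-1$ our result is incomplete, because Proposition~\ref{techmain} assumes that all subgradients of $u$ lie in $\bar I$. We also prove sharpness of the codimension only for $L\le\inj(M)$.

\begin{question}
Does the Main Theorem hold with $L=\infty$?
\end{question}

\begin{corollary}[Sobolev Threshold]
Let $0<L\le\inj(M)$ and $1\le q\le\infty$. Condition \eqref{H} characterizes $c$-concavity among the semiconcave functions $f\in W^{2,q}(M)$ with $\|\nabla f\|_\infty\le L$ if and only if $q\ge m_L$. Among the semiconcave functions in $W^{2,n-1}(M)$ it does so with no bound on the gradient.
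\end{corollary}

\begin{proof}
Let $f\in W^{2,m}$ be semiconcave, with $1\le m\le n-1$. In a chart, $r^{m-n}\int_{B_r(x)}|D^2f|^m\to0$ for $\Hs^{n-m}$-almost every $x$ \cite[Section 2.4.3]{EG}. At such a point the Hessians of $(f(x+r\,\cdot)-f(x))/r$ tend to zero in $L^m(B_1)$. These functions converge uniformly to the directional derivative of $f$, which is therefore linear. Hence $\Hs^{n-m}(\Sigma_f)=0$, and the positive statements follow from the two theorems. If $q<m_L$, the counterexample of the Main Theorem is in $W^{2,q}$, by Proposition~\ref{gadget}.
\end{proof}

Let $\mu$ be the normalized volume of $M$. A Borel map $T:M\to M$ is \emph{locally optimal} if each point has a neighbourhood $B$ such that $T$ is optimal from $\mu|_B$ to $T_\#(\mu|_B)$.

\begin{corollary}[Optimality Condition]\label{opt}
\leavevmode
\begin{enumerate}
\item[(a)] If the weak MTW condition holds and $H^1(M;\R)=0$, every locally optimal map $T$ is optimal from $\mu$ to $T_\#\mu$.
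\item[(b)] If the weak MTW condition fails, there is a locally optimal map $T=\exp(-\nabla f)$ such that $T_\#\mu$ has a smooth positive density and $T$ is not optimal from $\mu$ to $T_\#\mu$.
\end{enumerate}
\end{corollary}

\begin{proof}
Cover $M$ by small convex balls $B$ on which $T$ is optimal. By McCann's theorem and \eqref{first}, there are $c$-concave functions $f_B$ with $\nabla f_B(x)=\nabla_xc(x,T(x))$ for almost every $x\in B$. Their differences are constant on overlaps. Since $H^1(M;\R)=0$, after adding constants they glue to a locally $c$-concave function $f$, with $T=\exp(-\nabla f)$. By Theorem~\ref{large}, $f$ is $c$-concave, which proves (a). Part (b) follows from Theorem~\ref{large} and Proposition~\ref{smoothdata}.
\end{proof}

\begin{remark}
The topological assumption in (a) cannot be dropped, as small translations of a flat torus show.
\end{remark}

\section{Technical Propositions and Proofs}\label{tech}
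We prove that subgradients are stable, first on faces of low dimension and then on the others. Afterwards we pass from stability to a global inequality.

One observation is used twice. If $F$ is the face of $p\in\partial u(x)$, then
\begin{equation}\label{perp}
Q(p,\xi)<\infty\quad\Longrightarrow\quad\xi\perp F-p .
\end{equation}
Indeed, for every $q\in F$ the expression in parentheses in the definition of $Q$ is at least $r\langle q-p,\xi'\rangle-Cr^2$, and $p$ is in the relative interior of $F$.

\begin{lemma}[Faces of Low Dimension]\label{low}
Let $u$ be semiconvex, let $0\le m\le n-1$, and assume $\Hs^{n-m}(\Sigma_u)=0$. Suppose that the face $F$ of $p\in\partial u(x)$ has dimension $k\le m$. Then $p$ is a limit of gradients of $u$. If moreover $p\in I$ and $u$ satisfies \eqref{Hu}, then $p$ is stable.
\end{lemma}

\begin{proof}
Put $B=A(p)$ if $p\in I$, and $B=0$ otherwise. Fix $\eps>0$ and define, for $X$ near $0\in T_xM$,
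\[
w(X)=u(\exp_xX)-u(x)-\langle p,X\rangle+\tfrac12B(X,X)+\eps|X|^2 .
\]
Then $w(0)=0$ and $0\in\partial w(0)=\partial u(x)-p$. Choose $C>0$ such that $w+\frac C2|X|^2$ is convex near $0$. Let $E$ be the span of $F-p$, and write $X=(a,z)\in E\times E^\perp$.

\medskip\noindent\textbf{Step 1: we eliminate the directions of the face.}
For a small fixed $r_0>0$ and $z$ near $0$, set
\[
W(a,z)=w(a,z)+C|a|^2,\qquad h(z)=\min_{|a|\le r_0}W(a,z).
\]
The function $W$ is strictly convex in $a$, and $W\ge\frac C2(|a|^2-|z|^2)$. Hence the minimizer $a(z)$ is unique and continuous, with $a(0)=0$. Minimizing a convex function in some of its variables gives a convex function, so
\begin{equation}\label{hbasic}
h+\tfrac C2|z|^2\ \text{ is convex and nonnegative},\qquad h(0)=0 .
\end{equation}

Since $\dim E^\perp=n-k\ge n-m$, the projection of $\Sigma_w$ to $E^\perp$ is Lebesgue negligible. Thus almost every small $z$ is \emph{good}, meaning that $h$ is twice differentiable at $z$ and $w$ is differentiable at $(a(z),z)$. At a good point,
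\begin{equation}\label{Dw}
Dw(a(z),z)=(-2Ca(z),Dh(z)).
\end{equation}
Therefore all limits of $Dh(z)$, along good points tending to $0$, belong to the compact convex set $P=\partial w(0)\cap E^\perp$. The origin is an extreme point of $P$, because a segment of $P$ with midpoint $0$ must lie in the face $F-p\subset E$.

\medskip\noindent\textbf{Step 2: we use extremality.}
Let $\rho>0$, and let $\mathcal C\subset E^\perp\times\R$ be the convex hull of the compact set
\[
\big(P\times\{-\eps\}\big)\cup\big(\{q\in P:|q|\ge\rho/2\}\times\{C\}\big).
\]
By extremality, the only point of $\mathcal C$ with first coordinate $0$ is $(0,-\eps)$. So $(0,0)$ can be strictly separated from $\mathcal C$: there are $\alpha\in E^\perp$ and $\beta\in\R$ with $\langle\alpha,q\rangle+\beta\tau<0$ for all $(q,\tau)\in\mathcal C$. Testing at $(0,-\eps)$ gives $\beta>0$. Put $\ell=-\alpha/\beta$, so that $\langle\ell,q\rangle>\tau$ on $\mathcal C$. By compactness, every good $z$ close enough to $0$ satisfies
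\begin{equation}\label{ell}
\langle\ell,Dh(z)\rangle>-\eps,\qquad\text{and}\qquad\langle\ell,Dh(z)\rangle>C\ \text{ if }\ |Dh(z)|\ge\rho/2 .
\end{equation}

Suppose that $p$ is not a limit of gradients. Then we can choose $\rho$ so that no differentiability point of $w$ satisfies both $|X|<\rho$ and $|Dw|<\rho$. By \eqref{Dw} and \eqref{ell}, $\langle\ell,Dh\rangle>C$ almost everywhere near $0$. It follows that $h(-s\ell)\le-Cs$ for small $s>0$, contradicting \eqref{hbasic}. This proves the first claim.

\medskip\noindent\textbf{Step 3: we obtain a linear inequality.}
Assume now that $p\in I$ and that \eqref{Hu} holds. The tensor $A$ is continuous at $p$, and the Christoffel symbols vanish at $0$. We can thus choose $\rho$ so that $D^2w\ge\eps\,\Id$ at almost every point where $|X|<\rho$ and $|Dw|<\rho$.

If a differentiability point satisfies these two bounds, so do all nearby differentiability points, since $\partial w$ has closed graph. The singular part of $D^2w$ is nonnegative, so $w-\frac\eps2|X|^2$ is convex near such a point. By \eqref{Dw} and the continuity of $a(\cdot)$, the function $h-\frac\eps2|z|^2$ is then convex near each small good $z$ with $|Dh(z)|<\rho/2$. At the other good points we have $D^2h\ge-C\,\Id$. In both cases, \eqref{ell} gives
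\begin{equation}\label{linear}
D^2h+\langle\ell,Dh\rangle\,\Id\ge0 .
\end{equation}

As $h$ is semiconvex, \eqref{linear} holds near $0$ in the sense of distributions. It is linear with constant coefficients, so it also holds for the mollifications of $h$. These are therefore convex along every solution of $\gamma''=|\gamma'|^2\ell$ that stays near $0$, and in the limit so is $h$. If $\gamma(0)=0$, then by \eqref{hbasic} the convex function $h\circ\gamma$ has nonnegative right derivative at $0$, whence $h(\gamma(1))\ge0$. The curves $\gamma$ are the geodesics of an affine connection, so the points $\gamma(1)$ with $\gamma'(0)$ small fill a neighbourhood of $0$.

We have shown that $h\ge0$ near $0$, that is, $w(a,z)\ge-C|a|^2$. If $\xi\perp E$ and $\xi'\to\xi$, the $E$-component of $r\xi'$ is $o(r)$. Hence $Q(p,\xi)+A(p)(\xi,\xi)+2\eps\ge0$. For all other $\xi$ we have $Q(p,\xi)=\infty$, by \eqref{perp}. Since $\eps$ is arbitrary, $p$ is stable.
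\end{proof}

The index enters only through the next lemma.

\begin{lemma}[Faces of High Dimension]\label{high}
Let $u$ be semiconvex, and let $F\subset I_x$ be a face of $\partial u(x)$ such that $\ind(q)<\dim F$ for all $q\in F$. If every point of the relative boundary of $F$ is stable, then every point of $F$ is stable.
\end{lemma}

\begin{proof}
Suppose that $Q(p,\xi)+A(p)(\xi,\xi)<0$ for some $p$ in the relative interior of $F$ and some unit $\xi$. By \eqref{perp}, $\xi$ is orthogonal to the span $E$ of $F-p$.

The function $Q(\cdot,\xi)$ is concave on $F$, being a lower limit of affine functions. It is bounded below and finite at the interior point $p$, hence finite on $F$. So it has an affine majorant $\lambda$ on $F$ with $\lambda(p)=Q(p,\xi)$. The smooth function
\[
\phi(q)=\lambda(q)+A(q)(\xi,\xi)
\]
is negative at $p$ and nonnegative on the relative boundary of $F$. For small $\eps>0$, the function $\phi(q)-\eps|q|^2$ therefore attains its minimum over $F$ at a relative interior point $\bar q$. At that point $\MTW_{\bar q}(\xi,\eta)\le-3\eps|\eta|^2$ for all $\eta\in E$. This gives $\ind(\bar q)\ge\dim F$, a contradiction.
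\end{proof}

The next proposition needs no curvature assumption. Its first step is the argument of \cite[Theorem 13.5]{Vi} and \cite{Gl}. Its last step is a Lipschitz version of the covering argument for smooth potentials.

\begin{proposition}[From Stability to Global Support]\label{global}
Let $u$ be a semiconvex function all of whose subgradients are stable. Then $x$ minimizes $u+c(\cdot,\exp_xp)$ on $M$, for every $x\in M$ and $p\in\partial u(x)$.
\end{proposition}

\begin{proof}
We will use the identity
\begin{equation}\label{semi}
\min_{z\in M}\Big(\frac{c(x,z)}s+\frac{c(z,y)}t\Big)=\frac{c(x,y)}{s+t},\qquad s,t>0 .
\end{equation}

\noindent\textbf{Step 1: we regularize by a short evolution.}
There is a radius $r_0$ such that, for all small $s>0$ and all $z\in M$, the function $u+c(\cdot,z)/s$ is strictly convex on the convex ball $B(z,r_0)$. Its minimizers on $M$ lie within distance $2s\|\nabla u\|_\infty<r_0$ of $z$. So there is exactly one minimizer, and it equals $x$ if and only if $z=\exp_x(sp)$ for some $p\in\partial u(x)$. Fix $s\in(0,1)$ such that this holds for both $s$ and $2s$, and put
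\[
U(z)=\min_M\big(u+c(\cdot,z)/s\big).
\]
The function $U$ is semiconcave. If $p\in\partial u(x)$, $z=\exp_x(sp)$ and $y=\exp_x(2sp)$, then \eqref{semi} gives, for every $z'$,
\[
U(z')+\frac{c(z',y)}s\ge\min_M\Big(u+\frac{c(\cdot,y)}{2s}\Big)=u(x)+\frac{c(x,y)}{2s}=U(z)+\frac{c(z,y)}s .
\]
Thus $sU$ is $c$-convex, and so $U$ is also semiconvex. Hence $U\in C^{1,1}$. Moreover, $\nabla U(z)$ is the velocity at time $s$ of the geodesic $t\mapsto\exp_x(tp)$. In particular, $x=\exp_z(-s\nabla U(z))$ is a Lipschitz function of $z$.

\medskip\noindent\textbf{Step 2: we transfer stability to $U$.}
Let $p\in\partial u(x)$, $z=\exp_x(sp)$ and $y=\exp_xp$. Since $p\in I$, we have $(1-s)\nabla U(z)\in I_z$, and the exponential of this vector is $y$. Let $x'$ be the minimizer corresponding to a point $z'$ near $z$. By \eqref{semi}, \eqref{stable} and the Lipschitz dependence of $x'$ on $z'$,
\[
U(z')+\frac{c(z',y)}{1-s}\ge u(x')+c(x',y)\ge U(z)+\frac{c(z,y)}{1-s}-o\big(d(z,z')^2\big).
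\]
So $(1-s)\nabla^2U+A((1-s)\nabla U)\ge0$ wherever $\nabla U$ is differentiable. By \eqref{mono}, at these points
\begin{equation}\label{posit}
\tau\nabla^2U+A(\tau\nabla U)>0\qquad\text{for all }0\le\tau<1-s .
\end{equation}

\medskip\noindent\textbf{Step 3: we count preimages.}
The Lipschitz maps $T_\tau=\exp(\tau\nabla U)$ form a homotopy starting from the identity. By \eqref{jac} and \eqref{posit}, at almost every point their differentials are invertible for all $0\le\tau<1-s$, and they depend continuously on $\tau$. Fix $0<\tau<1-s$.

If $M$ is oriented, $T_\tau$ has degree one and positive Jacobian almost everywhere. The area formula gives
\[
\int_M\#\,T_\tau^{-1}(y)\,dy=\int_M\det dT_\tau=\operatorname{vol}(M).
\]
A map of degree one is surjective, so almost every $y$ has exactly one preimage. If $M$ is not orientable, we reach the same conclusion by lifting the homotopy to the oriented double cover.

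By \eqref{first}, every minimizer of $U+c(\cdot,y)/\tau$ is a preimage of $y$. Hence, for almost every $y$, the unique preimage is a minimizer. Preimages of negligible sets are negligible, since the Jacobian is nonzero almost everywhere. So almost every $z$ minimizes $U+c(\cdot,T_\tau(z))/\tau$. By continuity this holds for every $z$, and also for $\tau=1-s$. With $x,z,y$ as in Step 2, we conclude from \eqref{semi} that
\[
u(x)+c(x,y)=U(z)+\frac{c(z,y)}{1-s}=\min_M\Big(U+\frac{c(\cdot,y)}{1-s}\Big)=\min_M\big(u+c(\cdot,y)\big).\qedhere
\]
\end{proof}

\begin{proposition}[Technical Version of the Main Theorem]\label{techmain}
Let $0<L\le\infty$. Let $u$ be a semiconvex function satisfying \eqref{Hu}, with
\[
\partial u\subset\bar I,\qquad\|\nabla u\|_\infty\le L,\qquad\Hs^{n-m_L}(\Sigma_u)=0 .
\]
Then $x$ minimizes $u+c(\cdot,\exp_xp)$ for every $x\in M$ and $p\in\partial u(x)$. In particular, $u$ is $c$-convex.
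\end{proposition}

\begin{proof}
Let $0<t<1$. By \eqref{mono}, $tu$ satisfies \eqref{Hu}. Its subgradients lie in $I$ and have length less than $L$, so their index is at most $m_L$. Those whose face has dimension at most $m_L$ are stable by Lemma~\ref{low}. The others are stable by Lemma~\ref{high} and induction on the dimension of the face. By Proposition~\ref{global}, $x$ minimizes $tu+c(\cdot,\exp_x(tp))$ for every $p\in\partial u(x)$. Now let $t\uparrow1$.
\end{proof}

\section{A Counterexample to the Corrected Statement}\label{counter}
When the weak MTW condition fails, Loeper \cite{Lo} finds a $c$-convex function with a subgradient that gives no support. We need more. The failure must occur at a point of differentiability, so that it destroys $c$-convexity, and the singular set must have a prescribed codimension. We begin with a test for local $c$-convexity.

\begin{lemma}\label{local}
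In a chart around $\bar x$, let $u=u_1+u_2$ with $u_1$ smooth and $u_2$ convex. Suppose that there are $\delta>0$, a compact subset of $I$, and a dense set of differentiability points $x'$ at which $\nabla u(x')$ lies in that compact set and
\[
D^2\big(u_1+c(\cdot,y')\big)(x')\ge\delta\,\Id,\qquad\text{where }y'=\exp_{x'}\nabla u(x').
\]
Then $u$ coincides near $\bar x$ with a $c$-convex function. In particular, this is the case if $u$ is smooth and, at $\bar x$, we have $\nabla u\in I$ and $\nabla^2u+A(\nabla u)>0$.
\end{lemma}

\begin{proof}
For $x'$ close to $\bar x$, the third derivatives of $u_1+c(\cdot,y')$ are uniformly bounded near $\bar x$. So there is a coordinate ball $B$ around $\bar x$ such that $u+c(\cdot,y')$ is convex on $B$ for all the given points $x'\in B$. This function has a critical point at $x'$, which is therefore a minimum point on $B$. The supremum over these $x'$ of the functions $u(x')+c(x',y')-c(\cdot,y')$ is $c$-convex. It agrees with $u$ on a dense subset of $B$, and hence on $B$.
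\end{proof}

\begin{proposition}\label{gadget}
Let $u_0$ be smooth on an open set $V$, with $\nabla u_0\in I$ and $\nabla^2u_0+A(\nabla u_0)>0$. Suppose that $v_0=\nabla u_0(x_0)$ has index $k\ge1$ for some $x_0\in V$. For every $\eps>0$ there is a function $u$ on $V$ with the following properties.
\begin{enumerate}
\item The difference $u-u_0$ has compact support in $V$, and $\|\nabla(u-u_0)\|_\infty<\eps$.
\item It is smooth outside a compact subset of a submanifold of codimension $k$, and it belongs to $W^{2,q}_{\rm loc}$ for $1\le q<k$.
\item It is locally $c$-convex.
\item It is not the restriction of a $c$-convex function.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: coordinates.}
Put $y_0=\exp_{x_0}v_0$ and $w_0=u_0+c(\cdot,y_0)$, and add a constant so that $w_0(x_0)=0$. The function $w_0$ has a nondegenerate local minimum at $x_0$. Let $\xi$ and $E$ be as in the definition of $\ind(v_0)$, and identify vectors and covectors at $x_0$ by the metric.

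Near $x_0$ we use the chart $\exp_{y_0}^{-1}$, composed with an affine map. Since the covectors in $E$ annihilate $\xi$, we can choose coordinates
\[
X=(s,X')=(s,z,\omega)\in\R\times\R^k\times\R^{n-k-1}
\]
in which $x_0=0$, $D^2w_0(0)=\Id$, $\xi$ is parallel to $\partial_s$, and $E$ is spanned by $dz_1,\dots,dz_k$.

Let $b(X,y)=c(X,y_0)-c(X,y)$. For small $X$ and $P$, let $Y(X,P)$ be the solution near $y_0$ of $D_Xb(X,Y)=P$, and put
\[
G(X,P)=D_X^2b(X,Y(X,P)).
\]
If $w=u+c(\cdot,y_0)$, then $u+c(\cdot,y)=w-b(\cdot,y)$, and $\exp\nabla u=Y(X,Dw)$ wherever $Dw$ is small.

We have $b(\cdot,y_0)=0$, and $\nabla_yb(\cdot,y_0)=\exp_{y_0}^{-1}$ is affine in our chart. Hence $G(0,P)=O(|P|^2)$. Moreover, $G(0,P)$ differs from $A(v_0)-A(v_0+P)$ by a Christoffel term, which is linear in $P$. It follows that
\[
G(0,P)(\partial_s,\partial_s)=\tfrac13\MTW_{v_0}(\partial_s,P)+O(|P|^3).
\]
Use Young's inequality on the mixed terms. We obtain $\kappa>0$ such that, for all small $\rho>0$ and all $P\in E$,
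\begin{equation}\label{G}
\begin{aligned}
G(0,P)&\le\tfrac14\Id&&\text{if }|P|\le\rho,\\
G(0,P)&\le\diag\big(-3\kappa\rho^2,\tfrac14\Id_{n-1}\big)&&\text{if }|P|=\rho .
\end{aligned}
\end{equation}

Fix a cutoff function $0\le\chi\le1$, equal to $1$ near $0$ and supported in a small coordinate ball inside $V$. If $N$ is convex and $2$-Lipschitz with $N(0)=0$, then $|D(\chi N)|\le C$ and $D^2(\chi N)\ge-C\,\Id$, where $C$ depends only on $\chi$. We fix $\rho$ so small that \eqref{G} holds and that, for every such $N$:
\begin{itemize}
\item the gradient of $\rho\chi N$ has length less than $\eps/2$;
\item wherever it is smooth, $\tilde u=u_0+\rho\chi N$ satisfies $\nabla\tilde u\in I$ and $\nabla^2\tilde u+A(\nabla\tilde u)>0$.
\end{itemize}

\medskip\noindent\textbf{Step 2: a double well.}
There are a smooth $\theta:\R\to\R$ and $s_1>1$ such that $\theta(s)=s^2/2$ for large $|s|$ and
\[
\theta''\ge-\kappa\rho^2,\qquad\theta''\ge\tfrac12\ \text{ on }\{|s|\ge1\},\qquad\theta'(s_1)=0,\qquad\theta(s_1)>\theta(0).
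\]
To see this, first choose $\theta''\ge-\kappa\rho^2$, equal to $1$ for $|s|\ge1$, with $\int_0^1s\,\theta''\,ds<0$. Take $s_1>1$ close to $1$ and impose $\theta'(s_1)=0$. Then $\theta(s_1)-\theta(0)=-\int_0^{s_1}s\,\theta''\,ds>0$. The function $\theta-s^2/2$ is affine on each of the two half-lines $|s|\ge1$. Cutting it off at a large scale changes its second derivative as little as we like.

Let $0\le\chi_1\le1$ be a smooth function on $\R^{n-1}$, equal to $1$ near $0$ and supported in the unit ball. Put
\[
\psi(X)=\big(\theta(s)-s^2/2\big)\chi_1(X'/R),\qquad S=\tfrac12|X|^2+\psi,
\]
and let $\mathcal D=\{(s,\omega):|s|\le1,\ |\omega|\le R\}$. We have $D^2S=\diag(1-\chi_1+\chi_1\theta'',\Id_{n-1})+O(1/R)$, with $\chi_1$ evaluated at $X'/R$. We fix $R$ so large that
\begin{equation}\label{S}
\begin{aligned}
D^2S&\ge\tfrac13\Id&&\text{if }(s,\omega)\notin\mathcal D,\\
D^2S&\ge\diag\big(-2\kappa\rho^2,\tfrac12\Id_{n-1}\big)&&\text{everywhere.}
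\end{aligned}
\end{equation}
The point $X_1=(s_1,0,0)$ is a strict local minimum of $S$, and $S(X_1)>S(0)$.

\medskip\noindent\textbf{Step 3: a ridge over the nonconvex region.}
Let $h(s,\omega)\ge0$ be smooth, convex and Lipschitz, with zero set $\mathcal D$. For small $r>0$ define
\[
N_r(X)=\sqrt{|z|^2+r^6h(s/r,\omega/r)^2}.
\]
This function is convex, $2$-Lipschitz and zero at the origin. It is smooth outside $\Sigma=\{z=0,\ (s,\omega)\in r\mathcal D\}$. Off $\Sigma$, its derivatives in $s$ and $\omega$ are $O(r^2)$, and $|D_zN_r|\le1$, with equality when $(s,\omega)\in r\mathcal D$. Set
\[
w_1=w_0+r^2\psi(\cdot/r),\qquad w=w_1+\rho\chi N_r,\qquad u=w-c(\cdot,y_0).
\]
Property 1 holds for small $r$. Property 2 follows from the bound $|D^2N_r|\le C_r(1+1/|z|)$, valid off $\Sigma$ on the support of $\chi$.

We check property 3. Let $B$ be a fixed ball about $0$ containing $\supp\psi$ and $\{z=0,\ (s,\omega)\in\mathcal D\}$ in its interior. Near each point outside the interior of $rB$, the function $u$ is smooth and equals $u_0+\rho\chi N_r$. There Lemma~\ref{local} applies, by our choice of $\rho$.

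On $rB$ we have $w=w_1+\rho N_r$. Uniformly on $rB\setminus\Sigma$, as $r\to0$,
\[
D^2w_1(X)=D^2S(X/r)+o(1),\qquad Dw(X)=P+o(1),
\]
where $P=\rho D_zN_r(X)\in E$. Here $|P|\le\rho$, and $|P|=\rho$ if $(s,\omega)\in r\mathcal D$. Comparing \eqref{G} with \eqref{S}, we find $\delta>0$ such that, for small $r$,
\[
D^2w_1(X)\ge G(X,Dw(X))+\delta\,\Id\qquad\text{on }rB\setminus\Sigma .
\]
This is the hypothesis of Lemma~\ref{local}, with $u_1=w_1-c(\cdot,y_0)$ and $u_2=\rho N_r$.

It remains to prove property 4. Locally uniformly in $X$, as $r\to0$,
\[
r^{-2}w(rX)=S(X)+\rho\sqrt{|z|^2/r^2+r^2h(s,\omega)^2}+o(1).
\]
The right-hand side is at least $S-o(1)$, and it equals $S+o(1)$ on $\{z=0\}$. Hence, for small $r$, the function $w$ has a local minimum point $x_1=r(X_1+o(1))$ with $w(x_1)>w(0)$. Since $s_1>1$, the function $u$ is smooth near $x_1$, and \eqref{first} gives $\exp_{x_1}\nabla u(x_1)=y_0$. If $u$ were the restriction of a $c$-convex function, then by \eqref{first} the point $x_1$ would minimize $w=u+c(\cdot,y_0)$ on $V$. It does not.
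\end{proof}

To obtain the Main Theorem we need a smooth function on all of $M$ in which to insert this construction.

\begin{lemma}\label{background}
Let $v_0\in T_{x_0}M$ with $0<|v_0|<L\le\inj(M)$. There is $u_0\in C^\infty(M)$ with $\nabla u_0(x_0)=v_0$, $\|\nabla u_0\|_\infty<L$ and $\nabla^2u_0+A(\nabla u_0)>0$.
\end{lemma}

\begin{proof}
Choose $|v_0|<R_0<R_1<L$ and let $o=\exp_{x_0}(R_0v_0/|v_0|)$. Take a smooth $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma'>0$, $\sigma(r)\le r$ and $\sigma(R_0)=R_0-|v_0|$, equal to the identity near $0$ and on $[R_1,\infty)$. Put
\[
u_0(x)=\int_0^{d(x,o)}\big(\sigma(r)-r\big)\,dr .
\]
This function is smooth, with $\nabla u_0(x_0)=v_0$ and $|\nabla u_0|\le R_1$. For $t\in[0,1]$, the map $\exp(t\nabla u_0)$ is the identity outside $B(o,R_1)$. Inside that ball it acts in polar coordinates by $r\mapsto(1-t)r+t\sigma(r)$. So it is a diffeomorphism. By \eqref{jac}, the symmetric tensor $A(t\nabla u_0)+t\nabla^2u_0$ is never singular. It equals $g$ at $t=0$, so it is positive at $t=1$.
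\end{proof}

Finally, we show that the failure of locality can be seen with smooth data. As in \cite{Lo}, we approximate the target measure. Solving the ordinary transport problem would only produce an optimal map, so we use a penalized cost that remembers where the mass came from.

\begin{proposition}\label{smoothdata}
Suppose that some locally $c$-convex function $u$ on $M$ is not $c$-convex. Then there is a locally $c$-convex $\tilde u$ such that $\exp\nabla\tilde u$ sends $\mu$ to a measure with smooth positive density, is locally optimal, and is not optimal.
\end{proposition}

\begin{proof}
Let $T=\exp\nabla u$, and let $Z\subset M\times M$ be the closure of its graph. By compactness and \eqref{first}, there is $\delta>0$ such that, for every $(x',y)\in Z$, the point $x'$ minimizes $u+c(\cdot,y)$ on $\bar B(x',2\delta)$.

We may assume that this minimizer is unique, by replacing $u$ with $tu$ for $t<1$ close to $1$. Indeed, let $p$ be a limit of gradients at $x'$, and put $y=\exp_{x'}p$ and $y_t=\exp_{x'}(tp)$. By \eqref{semi},
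\[
c(x,y_t)\ge t\,c(x,y)-\frac t{1-t}\,c(y_t,y).
\]
Equality holds exactly at $x=x'$, because geodesics do not branch. Thus $tu$ is locally $c$-convex and has the required uniqueness. It is not $c$-convex for $t$ close to $1$, since $c$-convexity passes to uniform limits.

Let $\zeta\ge0$ be a Lipschitz function that vanishes on $[0,\delta]$ and exceeds $\osc u+\max c$ on $[2\delta,\infty)$. Let $\mathcal N$ be the disjoint union of $M\times M$ and $M$. Define $\pi:\mathcal N\to M$ and a cost on $M\times\mathcal N$ by
\[
\begin{aligned}
\pi(x',y)&=y,&\tilde c\big(x,(x',y)\big)&=c(x,y)+\zeta(d(x,x')),\\
\pi(y)&=y,&\tilde c(x,y)&=c(x,y).
\end{aligned}
\]
For $(x',y)\in Z$, the point $x'$ is the unique global minimizer of $u+\tilde c(\cdot,(x',y))$. So the map $x\mapsto(x,T(x))$ is $\tilde c$-optimal from $\mu$ to its image measure $\gamma$.

Let $k_j\ge0$ be smooth kernels on $M\times M$, supported within distance $1/j$ of the diagonal, with $\int k_j(\cdot,y)\,d\mu(y)=1$. Let $\gamma_j$ be the probability measure on $\mathcal N$ given by
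\[
\big(1-\tfrac1j\big)\,k_j(T(x'),y)\,d\mu(x')\,d\mu(y)\ \text{ on }M\times M,\qquad\tfrac1j\,\mu\ \text{ on }M .
\]
Then $\gamma_j\to\gamma$ weakly, and $\nu_j=\pi_\#\gamma_j$ has a smooth positive density. By Kantorovich duality \cite[Theorem 5.10]{Vi}, the functional
\[
\varphi\mapsto\int_{\mathcal N}\min_M\big(\varphi+\tilde c(\cdot,e)\big)\,d\gamma_j(e)-\int_M\varphi\,d\mu
\]
has a maximizer $u_j$ such that every $x\in M$ minimizes $u_j+\tilde c(\cdot,e)$ for some $e\in\supp\gamma_j$. We call such $(x,e)$ contact pairs. Optimal plans are concentrated on them.

Normalize $u_j$ by $\int u_j\,d\mu=\int u\,d\mu$. The $u_j$ are uniformly Lipschitz, and any uniform limit $u_\infty$ of a subsequence maximizes the corresponding functional for $\gamma$. Therefore almost every $x$ minimizes $u_\infty+\tilde c(\cdot,(x,T(x)))$. By \eqref{first}, $\nabla u_\infty=\nabla u$ almost everywhere. So $u_j\to u$ uniformly.

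The supports of the $\gamma_j$ in $M\times M$ accumulate only on $Z$. By uniqueness of the limiting minimizers, for large $j$ all contact pairs of the form $(x,(x',y))$ satisfy $d(x,x')<\delta/2$. The penalty then vanishes on $B(x,\delta/2)$. Hence, for every contact pair $(x,e)$,
\[
x\ \text{ minimizes }\ u_j+c(\cdot,\pi(e))\ \text{ on }B(x,\delta/2).
\]
Taking suprema of these supports, we see that $u_j$ coincides with a $c$-convex function on every ball of radius $\delta/4$. By \eqref{first}, $\pi(e)=\exp_x\nabla u_j(x)$ whenever $u_j$ is differentiable at $x$. Thus $T_j=\exp\nabla u_j$ sends $\mu$ to $\nu_j$ and is locally optimal.

If $T_j$ were optimal, McCann's theorem and \eqref{first} would give a $c$-convex function with the same gradient as $u_j$ almost everywhere. Then $u_j$ itself would be $c$-convex. This is impossible for large $j$, because $u_j\to u$ uniformly. We take $\tilde u=u_j$.
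\end{proof}

\end{document}
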